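# When Perfect Alignment Is Poisonous: Sharp Bounds on Class Separation at Optima of the InfoNCE Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph contrastive learning often improves under stronger augmentation, although positive pairs become less aligned and nodes of one class come no closer. Is the lost alignment a side effect, or is it tied to the separation of the classes? We answer this for the InfoNCE loss with infinitely many negatives, a fixed temperature and balanced classes, without a model for the data or the augmentation. Let $\delta$ be the root-mean-square distance within a positive pair. Suppose the embeddings are spread over $D$ dimensions and no deformation of the embedding sphere lowers the loss to first order. Then the class centers lie within $O(\delta^{2/3}+D^{-1/2})$ of one another. Conversely, suppose the encoder is a global minimizer in dimension $d$ and each view determines its label. Then the classes are separated by $\Omega(\delta)-O(d^{-1/2})$ in the kernel of the loss. Both exponents of $\delta$ are optimal, and we find the best leading constants as $\delta\to0$. For global minimizers with label-preserving augmentation and $D\to\infty$, kernel separation therefore vanishes if and only if alignment becomes perfect. The results concern margins and norm-bounded probes, and do not bound the accuracy of unrestricted probes.

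## 1 Introduction

Graph contrastive learning (GCL) trains an encoder on two randomly corrupted copies of a graph, typically obtained by dropping edges and masking features (Zhu et al., 2020). The InfoNCE loss pulls the two views of a node together and pushes other views away. The amount of corruption strongly affects downstream performance.

The standard theory treats alignment of positive pairs as beneficial. If the views of different nodes in a class overlap, alignment propagates along the overlaps and gathers the class (Wang et al., 2022; Huang et al., 2023; Zhang et al., 2025). The resulting guarantees improve as the alignment error decreases.

Liu, Tang and Liu (2024) observed something different. As they raised the dropout rate, alignment worsened and nodes did not approach their own class center. Yet nodes moved away from the other centers, and accuracy rose. They proposed that GCL works mainly by separating classes and that perfect alignment is harmful. Their generalization theorem is a lower bound on the downstream loss that weakens as the alignment error grows. Such a bound cannot show that misalignment helps. It also subtracts the intra-class variance, which is of order one when classes are not gathered. Other work constructs well-aligned optimal encoders that classify poorly (Wang et al., 2022; Saunshi et al., 2022), which leaves open what must hold at every optimum.

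We prove a quantitative form of the proposal in both directions. The mechanism is a balance of forces. Negative samples push any direction of unusually large variance, such as a class direction, back into the bulk of the embedding. If there is a bulk to receive it, only positive pairs can resist, and a perfectly aligned pair exerts no force. Conversely, if positive pairs remain apart at an optimum, an extra coordinate holding the label would improve their alignment. That coordinate can be unprofitable only if the classes are already separated.

Our contributions, all for balanced classes and a fixed temperature, are as follows.

1. At every stationary encoder with spread embeddings, we bound the distance between class centers by the $2/3$ power of the alignment error (Theorem 2.4). This limits the mean classifier and every norm-bounded neural probe (Corollary 2.5).
2. At every global minimizer, we bound the kernel separation of any label-preserved classification from below by the alignment error (Theorem 2.6). No connectivity or spectral gap is assumed.
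3. For unrestricted encoders, we show that separation on a large graph requires views that conceal the identity of their node. We also solve a block model with dropout (Section 3).
4. We show that the exponents of $\delta$ and the leading constants in the first two results are optimal (Section 4).

Proofs are in Appendix A, and further related work is in Appendix B.

## 2 Augmentation and Separation

### 2.1 Preliminaries

An original node $v^0$, together with its graph, is drawn from an arbitrary distribution. It may, for example, be a uniform node of one fixed graph. Its label $y$ is uniform on $\{1,\dots,K\}$, where $K\ge2$. Given the node, two views $v^1,v^2$ are drawn independently from an arbitrary augmentation. We write $v$ for one view and $v^-$ for an independent copy.

An encoder is a measurable map $f$ from views to the unit sphere of $\mathbb R^d$. With temperature $\tau$ and $\beta=1/\tau$, the loss is
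$$
\mathcal L(f)=-\beta\,\mathbb E\,f(v^1)^\top f(v^2)+\mathbb E_v\log\mathbb E_{v^-}\,e^{\beta f(v)^\top f(v^-)} .
$$
This is the limit of InfoNCE with $M$ independent negatives, minus $\log M$ (Wang and Isola, 2020). The **alignment error** $\delta$ is given by
$$
\delta^2=\mathbb E\|f(v^1)-f(v^2)\|^2 .
$$
Put $\mu=\mathbb Ef(v)$, $\mu_y=\mathbb E[f(v)\mid y]$ and $\Sigma=\mathbb E f(v)f(v)^\top$.

Positive constants $c,C$ may change from line to line. They depend only on $\tau$, $K$ and, where these appear, $r$ and $\gamma$. They do not depend on the data, the augmentation or $d$.

We use two measures of optimality.

- The **excess loss** is $\xi=\mathcal L(f)-\inf\mathcal L$, where the infimum is over all encoders of dimension $d$.
- The **stationarity defect** is
$$
\eta=\tau\sup_V\Big|\frac{d}{dt}\Big|_{t=0}\mathcal L\Big(\frac{f+tV(f)}{\|f+tV(f)\|}\Big)\Big|,
$$
where $V$ ranges over measurable tangent fields on the sphere with $\|V\|\le1$.

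Thus $\eta=0$ says that no small extra head on top of $f$ helps to first order. The network underneath is arbitrary. The loss has bounded second derivative along these deformations, so $\eta\le C\sqrt\xi$. A second-order expansion of the logarithm shows that minimizers of the loss with $M$ negatives have $\xi\le C/M$.

**Definition 2.1 (Separation).** The *center separation* $\Delta$ and the *kernel separation* $\Gamma$ are
$$
\Delta=\min_{b\in\mathbb R^d}\mathbb E_y\|\mu_y-b\|,\qquad
\Gamma^2=\tau\Big(\mathbb E\big[e^{\beta f(v)^\top f(v^-)}\,\big|\,y=y^-\big]-\mathbb E\,e^{\beta f(v)^\top f(v^-)}\Big).
$$

For two classes, $\Delta$ is half the distance between the centers. The quantity $\Gamma^2$ is the between-class variance in the feature space of the kernel $\tau e^{\beta x^\top x'}$. Appendix A.1 shows that
$$
\Delta^2\le\Gamma^2\le K\Delta^2+C\operatorname{tr}\Sigma^2. \tag{1}
$$

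### 2.2 How Does Alignment Limit Downstream Performance

An encoder that sends each class to a point can be both aligned and separated. We are interested in separation without such gathering.

**Definition 2.2 (Spread).** Let $0<r\le1/2$ and $D\ge1$. An encoder is *$(r,D)$-spread* if some orthogonal projector $\Pi$ satisfies
$$
\|\Pi\Sigma\Pi\|\le1/D,\qquad \mathbb P\big(\|\Pi f(v)\|<r\big)\le1/D .
$$

In words, most embeddings keep a fixed part of their length in directions of small variance. The definition uses no labels, and every encoder satisfies it with $D=1$. An encoder can fail it for large $D$ only by bringing unrelated views close together.

**Lemma 2.3 (No Gathering Implies Spread).** If $\mathbb P(\|f(v)-f(v^-)\|\le3r)\le e^{-H}$, then $f$ is $(r,D)$-spread with $D=\max\{1,\lfloor H/(2\log(3/r))\rfloor\}$.

**Theorem 2.4 (Alignment Limits Separation).** Let $f$ be $(r,D)$-spread with stationarity defect $\eta$. For every $\gamma\in(0,1)$,
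$$
\Delta\le(1+\gamma)\Big(\frac{(K-1)\tau\delta^2}{\pi}\Big)^{1/3}+C\big(\delta+D^{-1/2}+\eta^{1/3}\big).
$$
Moreover $\Gamma\le C\varrho$, where $\varrho=\delta^{2/3}+D^{-1/2}+\eta^{1/3}$. These bounds hold for every uniform label defined jointly with the view, whether or not the augmentation preserves it.

Stationarity is essential. An encoder that concatenates a label code with an independent, high-dimensional, perfectly aligned code has $\delta=0$, large $D$ and large $\Delta$. The theorem shows that no encoder with those three properties is close to stationary.

To pass to downstream loss, consider the mean cross-entropy used by Liu et al. (2024), evaluated here on views:
$$
\hat{\mathcal L}_{\rm CE}=\mathbb E\Big[-\log\frac{\exp(f(v)^\top\mu_y)}{\sum_j\exp(f(v)^\top\mu_j)}\Big].
$$

**Corollary 2.5 (Downstream Loss).** In the setting of Theorem 2.4,
$$
\hat{\mathcal L}_{\rm CE}\ge\log K-C\varrho^2 .
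$$
Every probe with logits $h(Wf(v))$, where $W$ is a matrix and $h$ is 1-Lipschitz, has cross-entropy at least $\log K-C\|W\|_F\,\varrho$.

The value $\log K$ is the loss of a uniform guess. The second statement allows probes of any depth and width.

Liu et al. measure alignment by $\delta_{aug}^2=\mathbb E\|f(v^0)-f(v^1)\|^2$. Conditional independence of the views gives $\delta^2\le2\delta_{aug}^2$. Replacing views by original nodes changes $\Delta$ by at most $\delta_{aug}$. The first bound of Theorem 2.4 therefore also holds for the centers of original nodes, with $\sqrt2\,\delta_{aug}$ in place of $\delta$.

### 2.3 Misalignment and Separation

We now show that misalignment at an optimum forces separation. Let $\alpha$ be the smallest error probability with which $y$ can be predicted from one view. The view invariance assumption of Liu et al. is $\alpha=0$.

**Theorem 2.6 (Misalignment Forces Separation).** Let $d\ge K$, let $f$ have excess loss $\xi$, and put $\zeta=\alpha+1/d+\sqrt\xi$. Then
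$$
\Gamma^2\ge c\,\delta^2-C\zeta
\qquad\text{and}\qquad
\Gamma^2\ge\frac{(K-1)\tau}{2}\,\delta^2-C(\delta^4+\zeta).
$$

By (1), the centers themselves are separated when $\zeta+\operatorname{tr}\Sigma^2$ is small compared with $\delta^2$. Combining the two theorems gives the main conclusion.

**Corollary 2.7 (Two-Sided Bound).** Suppose $\alpha=0$, $d\ge K$, and $f$ is an $(r,D)$-spread global minimizer. Then
$$
c\,\delta-CD^{-1/2}\ \le\ \Gamma\ \le\ C\delta^{2/3}+CD^{-1/2}.
$$
Along any sequence of such problems with $\tau,K,r$ fixed and $D\to\infty$, we have $\Gamma\to0$ if and only if $\delta\to0$.

## 3 Finding Better Augmentation

Corollary 2.7 suggests a target. An augmentation should preserve the label and leave an alignment error that training does not remove. That error can be measured without labels, and it certifies the separation of every balanced, preserved labeling at once. We examine when it arises.

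### 3.1 Augmentation Overlap Perspective

Let $v^0$ be uniform on the $n$ nodes of a fixed graph. Let $\varepsilon_{\rm id}$ be the smallest error probability with which a node can be identified from one of its views.

**Corollary 3.1 (Overlap Is Necessary).** Every global minimizer over all encoders of dimension $d$ satisfies
$$
\Delta\le\Gamma\le C\Big(\varepsilon_{\rm id}+\frac1{\min(n,d)}\Big)^{1/3}.
$$

No spread assumption is needed here. Suppose GCL achieves substantial separation on a large graph, in high dimension, with views that rarely overlap. The explanation must then involve a restricted architecture or incomplete optimization.

### 3.2 Dropout Perspective

Consider a graph with $K$ classes of equal size. Its edges are independent, with probabilities depending only on the labels of their endpoints. Independently, each node has two groups of features:

- $N$ topic features, drawn independently from a law determined by its label. The $K$ laws are fixed, distinct and supported on a finite set of nonzero values.
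- $N$ style features, which are independent uniform signs.

The augmentation deletes each edge and zeroes each feature entry independently with probability $p$. A view is the resulting graph rooted at a uniform node, up to isomorphism. All permutation-equivariant encoders are thus allowed. The loss averages over the random graph, and negatives come from an independent copy.

**Theorem 3.2 (Separation and Dropout Rate).** Fix $p\in(0,1)$ such that
$$
q:=\tau\,\frac{K-1}{K}\log\Big(1+\frac{Kp}{1-p}\Big)<1 .
$$
As $N,d\to\infty$, every sequence of encoders with $\xi\to0$ satisfies
$$
\Delta^2\to q,\qquad \delta^2\to2p(1-q),\qquad \mathbb E\|f(v)-\mu_y\|^2\to1-q,
$$
$$
\Gamma^2\to\tau\,\frac{K-1}{K}\big(e^{\beta q}-e^{-\beta q/(K-1)}\big).
$$
For each fixed $r<\min(1/2,\sqrt{1-q})$, these encoders are $(r,D)$-spread with $D\to\infty$.

For small $p$, both $\Delta^2$ and $\delta^2$ grow linearly in $p$, while the intra-class variance stays near its maximum. This is separation without gathering.

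## 4 Tightness

**Theorem 4.1 (Optimality of the Bounds).** Fix any $K\ge2$ and $\tau>0$.

**(a)** For each $\gamma\in(0,1)$ there is a sequence of finite problems with $\alpha=0$ whose global minimizers have $\delta\to0$, are $(1/2,D)$-spread with $D\ge c\delta^{-2}$, and satisfy
$$
\Delta\ge(1-\gamma)\big((K-1)\tau\delta^2/\pi\big)^{1/3}.
$$

**(b)** The limiting values in Theorem 3.2 satisfy $\Gamma^2/\delta^2\to(K-1)\tau/2$ as $p\to0$.

**(c)** For every $d\ge K$ there is a problem with a $(1/2,d)$-spread encoder for which $\delta=\eta=0$ and $\Delta\ge cd^{-1/2}$.

The two exponents come from different kinds of misalignment. In (b), a typical positive pair is slightly misaligned. In (a), all misalignment is carried by rare pairs, which connect each node to a view shared by its class. The same value of $\delta$ then produces much more separation.

## 5 Conclusion

At spread global minimizers of InfoNCE with preserved, balanced labels, kernel separation lies between the first and the $2/3$ power of the alignment error, up to a dimension term. Both extremes occur. The upper bound needs only stationarity, and it makes precise the sense in which perfect alignment is poisonous.

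The constants in the error terms may grow exponentially in $1/\tau$. The results concern the embedding to which the loss is applied, and a network stopped early need not be stationary in our sense. Finally, a probe of unbounded norm may still classify accurately at a very small margin.

## A Theoretical Proof

### A.1 Notation and Basic Estimates

Write $x=f(v)$, $x'=f(v^-)$ and $k=x^\top x'$. A prime on a function of $x$ means evaluation at $x'$. The symbols $\mathbb E'$ and $\operatorname{Var}'$ integrate over the negative sample only. Under $\mathbb E_+$, the pair $(x,x')$ is a positive pair. Set
$$
m=\mathbb E'k=x^\top\mu,\qquad s=\mathbb E'k^2=x^\top\Sigma x,\qquad \lambda=\|\Sigma\|,
$$
$$
S=\mathbb Es=\operatorname{tr}\Sigma^2,\qquad T=(\mathbb Es^2)^{1/2},\qquad u=\delta^2+\eta\le8 .
$$
Since $\operatorname{tr}\Sigma=1$ and $\mathbb Es^2\le\operatorname{tr}\Sigma^3$,
$$
m^2\le s\le\lambda,\qquad \|\mu\|^2\le\lambda\le S^{1/2},\qquad S\le T\le S^{3/4}\le1 .
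$$

Let $Z=\mathbb E'e^{\beta k}$, $\omega=e^{\beta k}/Z$ and $U(k)=\mathbb E\log Z$. Then $\mathcal L=-\beta+\beta\delta^2/2+U(k)$ and $e^{-2\beta}\le\omega\le e^{2\beta}$. Taylor's theorem gives
$$
1/Z=1-\beta m+O(s),\qquad \omega=1+\beta k-\beta m+O(k^2+s). \tag{2}
$$

The second derivative of $U$ is $\beta^2$ times an expected variance under a density bounded above and below. Hence, for any two kernels $k,\hat k$ with values in $[-1,1]$, and with $\omega$ formed from $k$,
$$
c\,\mathbb E\operatorname{Var}'(\hat k-k)\le U(\hat k)-U(k)-\beta\,\mathbb E[\omega(\hat k-k)]\le C\,\mathbb E(\hat k-k)^2. \tag{3}
$$
Apply the left inequality to $k$ and the zero kernel, in both orders. Since $\mathbb Ek=\|\mu\|^2$ and $\mathbb E\operatorname{Var}'k\ge S-\|\mu\|^2$, we get
$$
\beta\,\mathbb E[\omega k]\ge U(k)\ge c(\|\mu\|^2+S). \tag{4}
$$

Along a bounded tangent field $V$, the derivative of $k$ is
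$$
\dot k=V(x)^\top x'+x^\top V(x')=-(x-x')^\top(V(x)-V(x')),
$$
and that of $\tau\mathcal L$ is $\mathbb E[\omega\dot k]-\mathbb E_+\dot k$. If $\dot k\le\ell\|x-x'\|^2$ for all $x,x'$ in a set of full measure, it follows that
$$
\mathbb E[\omega\dot k]\le\ell\delta^2+\eta\|V\|_\infty. \tag{5}
$$
This applies in particular when $V$ is $\ell$-Lipschitz.

To prove (1), expand the exponential:
$$
\Gamma^2=\sum_{i\ge1}\frac{\beta^{i-1}}{i!}\,\mathbb E_y\big\|\mathbb E[x^{\otimes i}\mid y]-\mathbb Ex^{\otimes i}\big\|^2 .
$$
The first term is $\mathbb E_y\|\mu_y-\mu\|^2$, which lies in $[\Delta^2,K\Delta^2]$. For $i\ge2$ the expectation is at most $\mathbb E[k^i\mid y=y^-]\le KS$.

Finally, $e_1,\dots,e_K\in\mathbb R^{K-1}$ denote the unit vertices of a regular simplex, and
$$
\kappa=e_y^\top e_{y^-}=\frac{K\mathbf 1\{y=y^-\}-1}{K-1}.
$$

### A.2 Proof of Lemma 2.3

Let $R=\lfloor H/(2\log(3/r))\rfloor$, and assume $R\ge1$. Let $\Pi$ remove the top $\min(R,d)$ eigenvectors of $\Sigma$. Then $\|\Pi\Sigma\Pi\|\le1/R$.

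Partition the unit ball of the removed space into at most $(3/r)^R$ cells of diameter at most $2r$. Suppose $\|\Pi x\|,\|\Pi x'\|<r$ and the removed parts of $x,x'$ lie in the same cell. Then $\|x-x'\|^2\le8r^2$. By Cauchy–Schwarz over the cells,
$$
\mathbb P(\|\Pi x\|<r)^2\le(3/r)^Re^{-H}\le(r/3)^R\le R^{-2}.\qquad\square
$$

### A.3 Proof of Theorem 2.4

We apply (5) to fields of three kinds. The first controls the mean. The second moves variance into the bulk. The third moves the embeddings toward $K$ optimally chosen poles.

**Lemma A.1.** Every encoder satisfies $\|\mu\|\le u+CS$.

*Proof.* Assume $\mu\ne0$. Let $e=\mu/\|\mu\|$, $g=e^\top x$ and $V=e-gx$. Then
$$
\dot k=(1-k)(g+g')\le\|x-x'\|^2 .
$$
By (2), $\omega(1-k)=1+(\beta-1)k-\beta m+O(k^2+s)$. We have $\mathbb E(g+g')=2\|\mu\|$. Both $\mathbb E[k(g+g')]$ and $\mathbb E[m(g+g')]$ are at most $2\lambda\|\mu\|$ in absolute value. Thus (5) gives
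$$
2\|\mu\|\le u+C\sqrt S\,\|\mu\|+CS\le u+\|\mu\|^2+CS .
$$
Use $\|\mu\|^2\le\|\mu\|$. $\square$

**Lemma A.2.** If $f$ is $(r,D)$-spread and $\theta=1/D$, then
$$
S\le C(u+\theta),\qquad T^2\le C\big(u^{3/2}+u\sqrt\theta+\theta^2\big).
$$

*Proof.* Put $a=1/\max(\|\Pi x\|^2,r^2)$ and $b=a\|\Pi x\|^2\in[0,1]$. Then $b=1$ outside an event of probability at most $\theta$. For $\chi=1$ or $\chi=s$, consider the tangent field $V=\chi\,(bx-a\Pi x)$. Its supremum and Lipschitz norms are at most $CL_\chi$, where $L_1=1$ and $L_s=\lambda$. With $k_\Pi=x^\top\Pi x'$, inequality (5) reads
$$
\mathbb E[\omega k(\chi b+\chi'b')]\le\mathbb E[\omega k_\Pi(\chi a+\chi'a')]+CL_\chi u. \tag{6}
$$
Write $\omega=1/Z+\omega_1$, where $\omega_1=(e^{\beta k}-1)/Z$. Then
$$
|\omega_1|\le C|k|,\qquad k\omega_1\ge ck^2 .
$$
The spread condition gives $\mathbb E'k_\Pi^2\le\theta$. It also gives $\|\mathbb E[h\,\Pi x]\|\le\|h\|_\infty\sqrt\theta$ for every bounded scalar function $h$.

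*Take $\chi=1$.* By (4), the left side of (6) is at least $cS-C\theta$. On the right, each term containing $1/Z$ is an inner product of two vectors of the form $\mathbb E[h\,\Pi x]$, so it is $O(\theta)$. The terms containing $\omega_1$ are $O(\sqrt{S\theta})$. Hence $S\le C(u+\theta+\sqrt{S\theta})$, which proves the first claim.

*Take $\chi=s$.* By Lemma A.1 and (2), both $\mu$ and $\mathbb E[x/Z]$ have norm $O(u+S)$. Each term of (6) containing $1/Z$ is the inner product of one of these with a vector of norm $O(S)$. It is therefore $O((u+\theta)^2)$.

The terms containing $\omega_1$ contribute at least $c\,\mathbb E[s^2b]\ge c(T^2-\theta S)$ on the left. On the right they contribute at most
$$
C\,\mathbb E\big[s|k||k_\Pi|\big]\le C\sqrt\theta\,\mathbb Es^{3/2}\le C\sqrt\theta\,T^{3/2}.
$$
Thus $T^2\le C(\lambda u+(u+\theta)^2+\sqrt\theta\,T^{3/2})$. Absorb the last term by Young's inequality, and use $\lambda\le C\sqrt{u+\theta}$. $\square$

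For the third field, define
$$
\psi(t)=\begin{cases}t,&-1\le t\le0,\\ \pi/4-(\arccos t)^2/\pi,&0\le t\le1.\end{cases}
$$
Primes on $\psi$ denote derivatives. For $t=\cos\phi\ge0$ we have $\psi'(t)=2\phi/(\pi\sin\phi)$. So $\psi$ is $C^1$ and concave, and
$$
0<\psi'\le1,\qquad|\psi'(t)-1|\le|t|,\qquad t-t^2/2\le\psi(t)\le t. \tag{7}
$$
Moreover, $(1-t^2)\psi''-t\psi'$ equals $-2/\pi$ for $t>0$ and is positive for $t<0$.

**Lemma A.3.** Let $\|w\|\le1$ and $F_w(x)=\psi(w^\top x)$, with spherical gradient $\nabla F_w$. If $x,x'$ are at angle $\rho$, then
$$
\nabla F_w(x)^\top x'\le\frac{\sin\rho}{\rho}\big(F_w(x')-F_w(x)\big)+\frac1\pi\|x-x'\|^2 .
$$

*Proof.* The cases $\rho=0$ and $\rho=\pi$ are immediate. Along a unit-speed great circle, $t=w^\top x$ satisfies $\ddot t=-t$ and $\dot t^2\le1-t^2$. It either vanishes identically or has isolated zeros. Away from its zeros, the second derivative of $F_w$ is
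$$
\psi''\dot t^2-t\psi'\ge(1-t^2)\psi''-t\psi'\ge-2/\pi .
$$
Since $F_w$ is $C^1$, integration along the arc from $x$ to $x'$ gives
$$
F_w(x')\ge F_w(x)+\frac{\rho}{\sin\rho}\,\nabla F_w(x)^\top x'-\frac{\rho^2}{\pi}.
$$
Finally, $\rho\sin\rho\le4\sin^2(\rho/2)=\|x-x'\|^2$. $\square$

**Lemma A.4.** For every encoder, every uniform label and every $\gamma\in(0,1)$,
$$
\Delta\le(1+\gamma)\Big(\frac{(K-1)\tau\delta^2}{\pi}\Big)^{1/3}+C\big(\eta^{1/3}+\lambda+(T+u)^{1/2}\big).
$$

*Proof.* We may assume $\Delta>0$ and $\gamma\le1/10$.

*Step 1: choose the poles.* Maximize
$$
\mathbb E\,\psi(w_j^\top x)-\frac{\gamma\Delta}{2}\,\mathbb E\|w_j\|^2
$$
over couplings of $x$ with a uniform index $j\in\{1,\dots,K\}$, and over vectors with $\|w_j\|\le1$ and $\sum_jw_j=0$. A maximizer exists by compactness. At the maximizer, put
$$
g=w_j^\top x,\qquad z_j=\mathbb E[\psi'(g)x\mid j].
$$
For the fixed coupling, the constraints on $w$ are convex and strictly feasible at $0$. The Lagrange conditions therefore give $z_j=b_0+a_jw_j$, for a vector $b_0$ and numbers $a_j\ge\gamma\Delta$. Since $\sum_jw_j=0$, the matrix
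$$
B=\mathbb E\,z_jw_j^\top=\mathbb E\,a_jw_jw_j^\top
$$
is positive semidefinite and has rank at most $K-1$. Define
$$
A=\operatorname{tr}B,\qquad P=\operatorname{tr}(\Sigma B),\qquad\sigma^2=\mathbb E\,w_j^\top\Sigma w_j\le\frac{P}{\gamma\Delta}.
$$

*Step 2: compare with the true label.* At the minimizing $b$ in Definition 2.1, take subgradients $\tilde w_y$ of the norm at $\mu_y-b$ that sum to zero. They satisfy $\|\tilde w_y\|\le1$ and $\mathbb E\,\tilde w_y^\top\mu_y=\Delta$. The choice $j=y$, $w=\tilde w$ is admissible in Step 1.

Every admissible choice has $\mathbb E(w_j^\top x)^2\le K\lambda$. Using (7) and maximality,
$$
A=\mathbb E[g\psi'(g)]\ge\mathbb E\psi(g)-K\lambda\ge(1-\gamma/2)\Delta-\tfrac32K\lambda. \tag{8}
$$

*Step 3: bound $P$ from below.* Let $\Omega=\mathbb E\,w_jw_j^\top$, so $\operatorname{tr}\Omega\le1$. Since $|\psi'|\le1$, we have $\mathbb E\,z_jz_j^\top\preceq\Sigma$. In an eigenbasis of $B$, Cauchy–Schwarz gives $B_{ii}^2\le\Sigma_{ii}\Omega_{ii}$. Hence $B_{ii}\le(B_{ii}\Sigma_{ii})^{1/3}\Omega_{ii}^{1/3}$. Sum over the at most $K-1$ nonzero eigenvalues and apply Hölder's inequality:
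$$
A^3\le(K-1)P. \tag{9}
$$

*Step 4: positive pairs.* Let
$$
\tilde V=\nabla F_{w_j}(x)=\psi'(g)(w_j-gx),\qquad V(x)=\mathbb E[\tilde V\mid x].
$$
Then $V$ is tangent and $\|V\|\le1$. The support of an optimal coupling for a continuous cost on a compact space is cyclically monotone (Villani, 2009, Theorem 5.10). Thus any two points $(x,j)$ and $(x',j')$ in our support satisfy
$$
F_{w_j}(x')+F_{w_{j'}}(x)\le F_{w_j}(x)+F_{w_{j'}}(x').
$$
Add the two corresponding instances of Lemma A.3, and average over $j,j'$ given $x,x'$. This gives $\dot k\le(2/\pi)\|x-x'\|^2$ on a set of full measure. By (5),
$$
\mathbb E[\omega\dot k]\le2\delta^2/\pi+\eta. \tag{10}
$$

*Step 5: negative pairs.* On the left of (10) we may replace $V$ by $\tilde V$, using independent copies of $(x,j)$. Let $G=\max_i|w_i^\top x|$. Then
$$
\mathbb EG^2\le K\sigma^2,\qquad|\dot k|\le2(G+G'),\qquad\|\tilde V-w_j\|\le2G .
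$$
Since $\mathbb Ew_j=0$, we also have $\|\mathbb E\tilde V\|\le C\sigma$.

Insert the expansion (2) of $\omega$. The terms $1$ and $-\beta m$ contribute $O(\sigma\|\mu\|)$. The remainder contributes
$$
O\big(\mathbb E[(k^2+s)(G+G')]\big)=O(\sigma T).
$$
The term $\beta k$ contributes
$$
2\beta\,\mathbb E[\tilde V^\top\Sigma x]=2\beta\,\mathbb E[w_j^\top\Sigma z_j]-2\beta\,\mathbb E[\psi'(g)gs]=2\beta P+O(\sigma T).
$$
By Lemma A.1 and $S\le T$,
$$
2\beta P\le2\delta^2/\pi+\eta+C\sigma(T+u).
$$
Substitute $\sigma^2\le P/(\gamma\Delta)$ and apply Young's inequality:
$$
2\beta(1-\gamma)P\le2\delta^2/\pi+\eta+C(T+u)^2/\Delta. \tag{11}
$$

*Step 6: conclude.* Let $C_0$ be a sufficiently large constant. If $\Delta\le C_0(\lambda+(T+u)^{1/2})$, there is nothing to prove. Otherwise (8) gives $A\ge(1-\gamma)\Delta$, and the last term of (11) is at most $2\beta\gamma\Delta^3/(K-1)$. With (9),
$$
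(1-5\gamma)\Delta^3\le(K-1)\tau\delta^2/\pi+C\eta .
$$
Take cube roots and rescale $\gamma$. $\square$

*Proof of the theorem.* Lemma A.2 gives
$$
\lambda+(T+u)^{1/2}\le C\big(u^{3/8}+u^{1/4}\theta^{1/8}+\theta^{1/2}\big).
$$
Write $u^{3/8}=(u^{1/3})^{3/4}(u^{1/2})^{1/4}$ and $u^{1/4}\theta^{1/8}=(u^{1/3})^{3/4}(\theta^{1/2})^{1/4}$. By Young's inequality, the right side is at most an arbitrarily small multiple of $u^{1/3}$ plus $C(u^{1/2}+\theta^{1/2})$.

Insert this in Lemma A.4, applied with $\gamma/2$. The bounds $u^{1/3}\le\delta^{2/3}+\eta^{1/3}$ and $u^{1/2}\le\delta+C\eta^{1/3}$ give the claim for $\Delta$. The claim for $\Gamma$ follows from (1) and Lemma A.2. $\square$

### A.4 Proof of Corollary 2.5

Jensen's inequality gives $\log\sum_je^{x^\top\mu_j}\ge\log K+x^\top\mu$. Hence
$$
\hat{\mathcal L}_{\rm CE}\ge\log K-\mathbb E_y\|\mu_y-\mu\|^2\ge\log K-\Gamma^2 .
$$

For a unit vector $w$, split the views into two equal classes at a median $t$ of $w^\top x$, randomizing ties. This label has center separation at least $\mathbb E|w^\top x-t|$. Theorem 2.4 with two classes, together with Lemmas A.1 and A.2, gives
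$$
\mathbb E|w^\top x|\le2\,\mathbb E|w^\top x-t|+\|\mu\|\le C\varrho .
$$
For an independent standard Gaussian vector $z$,
$$
\mathbb E\|Wx\|=\sqrt{\pi/2}\;\mathbb E|z^\top Wx|\le C\varrho\,\mathbb E\|W^\top z\|\le C\varrho\|W\|_F .
$$
Cross-entropy is $\sqrt2$-Lipschitz in the logits, and the constant logits $h(0)$ have loss at least $\log K$. $\square$

### A.5 Proof of Theorem 2.6 and Corollary 2.7

We free $K-1$ dimensions at a cost of order $d^{-2}$ and store the label in them.

Let $Q$ project onto a uniformly random subspace of dimension $K-1$. Let $\tilde x$ be the normalization of $(I-Q)x$, or a fixed unit vector of $\ker Q$ if $(I-Q)x=0$. With $a=\|Qx\|^2$,
$$
\tilde k:=\tilde x^\top\tilde x'=k-x^\top Qx'+\tfrac12k(a+a')+O(a^2+a'^2).
$$
This is Taylor's theorem when $a,a'\le1/2$, and is trivial otherwise. Since $\mathbb E_QQ=(K-1)I/d$, the first-order terms cancel in expectation. Also $\mathbb E_Qa^2\le C/d^2$. Thus, for all $x,x'$,
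$$
|\mathbb E_Q\tilde k-k|\le C/d^2,\qquad\mathbb E_Q(\tilde k-k)^2\le C/d^2 .
$$

Let $\hat y(v)$ be a predictor with error $\alpha$, and let $\hat\kappa$ be $\kappa$ with $\hat y$ in place of $y$. For $t\in(0,1]$, the encoder $(\sqrt{1-t}\,\tilde x,\sqrt t\,e_{\hat y})$ has dimension $d$ and kernel $(1-t)\tilde k+t\hat\kappa$. Its loss is at least $\mathcal L(f)-\xi$. Apply the upper bound in (3) and average over $Q$:
$$
-\tau\xi\le t\big(\mathbb E[\omega(\hat\kappa-k)]-\mathbb E_+(\hat\kappa-k)\big)+C(t^2+d^{-2}).
$$
We have $\mathbb E_+(\hat\kappa-k)\ge\delta^2/2-C\alpha$ and $\mathbb E[\omega\hat\kappa]\le\mathbb E[\omega\kappa]+C\alpha$. Taking $t=1/d+\sqrt\xi$ gives
$$
\mathbb E[\omega\kappa]\ge\mathbb E[\omega k]+\delta^2/2-C\zeta. \tag{12}
$$
If this $t$ exceeds $1$, then (12) holds trivially.

Let $\varphi$ be a feature map of the kernel $e^{\beta k}$, so $\|\varphi\|^2=e^\beta$. Put $\Psi=\mathbb E[e_y\otimes\varphi(x)]$. Then
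$$
\|\Psi\|^2=\mathbb E[\kappa e^{\beta k}]=\frac{\beta\,\Gamma^2}{K-1},\qquad
\mathbb E[\omega\kappa]=\big\langle\mathbb E[e_y\otimes\varphi(x)/Z],\Psi\big\rangle .
$$
By (2),
$$
\mathbb E|1/Z-1|\le C(\|\mu\|S^{1/4}+S)\le C(\|\mu\|^2+S)^{3/4}.
$$
Young's inequality and (4) now give
$$
\mathbb E[\omega\kappa]\le\|\Psi\|^2+C\|\Psi\|(\|\mu\|^2+S)^{3/4}\le\|\Psi\|^2+C\|\Psi\|^4+\mathbb E[\omega k].
$$
Together with (12),
$$
\|\Psi\|^2+C\|\Psi\|^4\ge\delta^2/2-C\zeta .
$$
The first inequality of the theorem follows from $\|\Psi\|^2\le e^\beta$. The second is immediate if $\|\Psi\|^2\ge\delta^2/2$. Otherwise it follows from $\|\Psi\|^4\le\delta^4/4$.

For the corollary, a global minimizer has $\xi=\eta=0$. Spread gives $r^2(1-1/D)\le\operatorname{tr}(\Pi\Sigma\Pi)\le d/D$, so $1/d\le C/D$. Apply Theorems 2.4 and 2.6. $\square$

### A.6 Proof of Corollary 3.1

Let $n_0=\min(n,d)$ and $\varepsilon=\varepsilon_{\rm id}+1/n_0$. Divide the nodes into $n_0$ groups, each of mass at most $2/n_0$. Encode a view by the basis vector of the group of its estimated node.

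Positive pairs then disagree with probability at most $2\varepsilon_{\rm id}$, and negative pairs agree with probability at most $2\varepsilon$. This encoder has loss at most $-\beta+C\varepsilon$. By (4), a minimizer has $\delta^2+S\le C\varepsilon$.

Lemma A.4, with $\eta=0$, $\lambda\le S^{1/2}$ and $T\le S^{3/4}$, gives $\Delta\le C\varepsilon^{1/3}$. Now use (1). $\square$

### A.7 Proof of Theorem 3.2

The maximal correlation of a pair is the supremum of the correlations between functions of its two members. For a family of independent pairs, it equals the largest of their individual maximal correlations (Witsenhausen, 1975).

Two independent erasures of one item, each with probability $p$, have maximal correlation at most $1-p$. Given the root, a view is a function of such erased items, namely the edge indicators and feature entries. By symmetry the conditional mean of $f$ is $\mu_y$. Hence
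$$
\iota:=1-p+p\,\mathbb E\|\mu_y\|^2-\mathbb E_+k\ \ge0 .
$$

Regard $k^*=q\kappa$ as a kernel on labeled views. By the choice of $q$, its weights are $\omega^*=1+p(K-1)\kappa$. Therefore
$$
\mathbb E[\omega^*k]=(1-p)\|\mu\|^2+p\,\mathbb E\|\mu_y\|^2,\qquad\mathbb E[\omega^*k^*]=pq .
$$
Put $\mathcal L^*=-\beta(1-p+pq)+U(k^*)$. Expanding around $k^*$ in (3) gives
$$
\mathcal L(f)\ge\mathcal L^*+\beta\iota+\beta(1-p)\|\mu\|^2+c\,\mathbb E\operatorname{Var}'(k-k^*). \tag{13}
$$

The topic features of the root give a predictor $\hat y$ with vanishing error. Let $z$ consist of the first $\min(N,d-K+1)$ masked style features of the root. Consider the encoder
$$
\big(\sqrt q\,e_{\hat y},\ \sqrt{1-q}\,z/\|z\|\big),
$$
defined arbitrarily if $z=0$. By the law of large numbers, the cosine between style vectors tends to $1-p$ for positive pairs and to $0$ for negative pairs. Its loss therefore tends to $\mathcal L^*$.

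If $\xi\to0$, all three nonnegative terms in (13) must vanish. Since $\mathbb E'k^*=0$,
$$
\mathbb E(k-k^*)^2\le\mathbb E\operatorname{Var}'(k-k^*)+\|\mu\|^2\to0 .
$$
In particular $\mu_i^\top\mu_j\to q\,e_i^\top e_j$. These facts and $\iota\to0$ give the four limits.

For spread, write $\Sigma=\Sigma_b+\Sigma_w$ with $\Sigma_b=\mathbb E\mu_y\mu_y^\top$. Both summands are positive semidefinite. Both $\operatorname{tr}\Sigma^2$ and $\operatorname{tr}\Sigma_b^2$ tend to $q^2/(K-1)$, so $\|\Sigma_w\|\to0$. Let $\Pi$ remove the span of the class centers. Then $\|\Pi\Sigma\Pi\|\to0$, and
$$
\mathbb E\|(I-\Pi)x-\mu_y\|^2\le K\|\Sigma_w\|\to0 .
$$
Hence $\|\Pi x\|^2\to1-q$ in probability. $\square$

### A.8 Proof of Theorem 4.1

**(a)** Fix an integer $J\ge5$. Let $\varepsilon\to0$ and $n=\lceil\varepsilon^{-2}\rceil$. Constants in this part may depend on $J$.

*The problem.* The views of class $y$ are the vertices of a tree consisting of a hub and $n$ paths of $J$ edges leaving it. With probability $1-\varepsilon$, both views of a sample equal one uniform leaf. With probability $\varepsilon$, the sample is a uniform edge, and its views are independent uniform endpoints. The class is uniform and is determined by any view, so $\alpha=0$. Take $d$ at least the number of views.

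*Symmetry.* Every positive semidefinite kernel with unit diagonal is now available. By (3), two optimal kernels differ by a function of their first argument. They agree on the diagonal, so they are equal. The optimal kernel is therefore invariant under permutations of the classes and of the paths within a class. In particular,
$$
\mu_i^\top\mu_j=\|\mu\|^2+\Delta^2e_i^\top e_j .
$$

*Lower bound on the loss.* Define $E(t)=J(1-\cos(\arccos(t)/J))$. If the ends of a path have similarity $t$, the sum of $1-k$ over its edges is at least $E(t)$. When all its angles are at most $\pi/2$, this follows from the triangle inequality and Jensen's inequality. Otherwise the sum exceeds $1\ge\pi^2/(2J)\ge E(t)$.

The derivative of $E$ at $t=\cos\phi$ is $-\sin(\phi/J)/\sin\phi$. It increases with $t$, because $\phi\cot\phi$ is decreasing on $(0,\pi)$. Thus $E(t)\ge E_0-E_1t$, where
$$
E_0=J\Big(1-\cos\frac{\pi}{2J}\Big),\qquad E_1=\sin\frac{\pi}{2J}.
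$$
Let $b_y$ be the mean embedding of the leaves of class $y$. Then $\|b_y\|\le\Delta+\|\mu\|+2\varepsilon$. With $\varepsilon_0=\varepsilon/(2J)$,
$$
\delta^2/2\ge\varepsilon_0\big(E_0-E_1(\Delta+\|\mu\|+2\varepsilon)\big). \tag{14}
$$
Jensen's inequality, applied to $x'$ and then to $x$ within their classes, gives $U(k)\ge\beta\|\mu\|^2+U(\Delta^2\kappa)$. Here
$$
U(\Delta^2\kappa)\ge c\Delta^4,\qquad U(\Delta^2\kappa)=\frac{\beta^2\Delta^4}{2(K-1)}+O(\Delta^6).
$$
Minimizing over $\|\mu\|$ gives
$$
\mathcal L+\beta\ge\beta\varepsilon_0(E_0-E_1\Delta)+U(\Delta^2\kappa)-O(\varepsilon^2). \tag{15}
$$

*Upper bound on the loss.* The function
$$
\Phi(a)=\frac{\beta^2a^4}{2(K-1)}-\beta\varepsilon_0E_1a
$$
is minimized at $a_*=((K-1)\tau\varepsilon_0E_1/2)^{1/3}$. Send hub $y$ to $e_y$. Send leaf $(y,i)$ to $a_*e_y+\sqrt{1-a_*^2}\,o_{y,i}$, where the $o_{y,i}$ are orthonormal and orthogonal to the simplex. Space the other views equally along the connecting arcs.

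Let $h\in[0,1]$ be the coefficient of $e_y$ in the embedding of a view. It is independent of $y$, and equals $a_*$ with probability at least $1-\varepsilon$. Except with probability $1/n$, a negative pair has $k=hh'\kappa$. Using $\log Z\le Z-1$,
$$
U(k)\le\frac{\beta^2(\mathbb Eh^2)^2}{2(K-1)}+O\big((\mathbb Eh^3)^2+1/n\big)=\frac{\beta^2a_*^4}{2(K-1)}+O(\varepsilon^{5/3}).
$$
This encoder has $\delta^2/2=\varepsilon_0E(a_*)$. Hence
$$
\min\mathcal L+\beta\le\beta\varepsilon_0E_0+\Phi(a_*)+O(\varepsilon^{5/3}). \tag{16}
$$

*Comparison.* Inequalities (15) and (16) first give $\Delta=O(\varepsilon^{1/3})$ at the minimizer. They then give $\Phi(\Delta)\le\Phi(a_*)+O(\varepsilon^{5/3})$. After division by $\varepsilon^{4/3}$, this forces $\Delta/a_*\to1$. Since $U\ge0$, (14) and (16) give $\delta^2\sim2\varepsilon_0E_0$. Therefore
$$
\frac{\Delta^3}{\delta^2}\to\frac{(K-1)\tau E_1}{4E_0}=\frac{(K-1)\tau}{4J}\cot\frac{\pi}{4J}.
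$$
This tends to $(K-1)\tau/\pi$ as $J\to\infty$. Fix $J$ large in terms of $\gamma$.

*Spread.* Subtract $b_y$ from each leaf embedding of class $y$, and let $\Pi$ project onto the span of all the differences. By symmetry, the differences within a class form a regular simplex. They are orthogonal to those of other classes and to every $b_j$. Thus
$$
\|\Pi\Sigma\Pi\|\le1/(n-1)+\varepsilon\le2\varepsilon .
$$
By (4) and (16), $\|\mu\|\to0$, so every leaf has $\|\Pi x\|^2=1-\|b_y\|^2\to1$. For small $\varepsilon$ the minimizer is $(1/2,1/(2\varepsilon))$-spread, as required.

**(b)** As $p\to0$, we have $q\sim(K-1)\tau p$. The limits in Theorem 3.2 satisfy $\Gamma^2\sim q$ and $\delta^2\sim2p$.

**(c)** Let $v^1=v^2$ be uniform on the sphere, and let $f$ be the identity. Then $\delta=0$, and $\eta=0$ by rotational symmetry. The choice $\Pi=I$ gives $D=d$. Let $y$ be the index of the largest of the first $K$ coordinates. Writing $x$ as a normalized Gaussian vector shows that the class centers form a regular simplex of radius of order $d^{-1/2}$. $\square$

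## B Related Work

**Graph Contrastive Learning.** The question, and the distinction between gathering and separating, are due to Liu et al. (2024). The closest later result is by Wu et al. (2026). They show that freely chosen embeddings of a finite node set are optimized, in sufficient dimension, by an aligned regular simplex. They also bound the structure left in the Gram matrix by the square root of the gap to that ideal loss. For class centers, an argument of this kind gives a fourth root, where Corollary 3.1 gives a cube root at minimizers. Theorem 2.4 makes no assumption on the value of the loss, and Theorem 2.6 supplies the converse.

**Contrastive Learning Theory.** Wang and Isola (2020) identify the minimizers when perfect alignment and perfect uniformity are jointly attainable. Together with concentration on the sphere, this gives the $d^{-1/2}$ bound in that special case. Robinson et al. (2021), Wang et al. (2022), Saunshi et al. (2022) and Wang et al. (2026) construct particular optimal or nearly optimal encoders that lose label information.

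Positive guarantees use conditional independence (Arora et al., 2019), connectivity or concentration of augmentations (HaoChen et al., 2021; Huang et al., 2023; Zhang et al., 2025), a restricted function class (Parulekar et al., 2023), or small internal discrepancy (Wang et al., 2026). To our knowledge, none of these works bounds separation from below by the alignment error. The geometry in Theorem 3.2 resembles the spread configurations studied for a supervised loss by Chen et al. (2022), and the directional collapse studied by Luthra et al. (2026).

**Proof Techniques.** Cyclical monotonicity and tensorization of maximal correlation are classical. Testing a low-rank optimum with an extra coordinate is standard in semidefinite programming, and Mei et al. (2017) use averaging over random directions to obtain an error of order one over the rank. Appendix A.5 follows these ideas.
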